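# On the Estimation of Random Label Noise from Too Few Examples to Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest neighbor can correct asymmetric label noise once the noise proportions are estimated. Its known guarantees need enough data to learn the conditional probability, which takes roughly $M=(L\sqrt d)^d$ examples for an $L$-Lipschitz function on $[0,1]^d$. This work determines what can be inferred from $n=M^\gamma$ examples with $\gamma<1$, where no classifier beats random guessing in the worst case. Given the marginal distribution, such a sample reveals exactly as much about the noise as $k=\lfloor 1/(1-\gamma)\rfloor$ independent labels per instance, in the minimax sense, for any number of classes and any compact model. For two classes with an anchor set of mass $m$, the minimax error converges to $\frac12\tanh^2(\operatorname{arcosh}(m^{-1/2})/k)$, with jumps at $\gamma=1/2,2/3,3/4,\ldots$. Thus $M^{1-\Theta(\sqrt\epsilon)}$ examples are necessary and sufficient for accuracy $\epsilon$, polynomially fewer than are needed to locate one anchor point to that accuracy. We give an estimator that attains these bounds and extend it to unknown marginals of bounded density. We also derive matching bounds for classification under the Tsybakov condition.

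## 1. Introduction

Gao, Yang and Zhou (2016) showed that $k$-nearest neighbor resists symmetric label noise and is biased by asymmetric noise. Their Robust $k$-Nearest Neighbor (R$k$NN) removes the bias by moving the voting threshold, and estimates the noise proportions by the most extreme votes in the sample. They proved consistency when the proportions are known. They also reported that the estimates are often inaccurate, and left open the study of high-dimensional data and of the Tsybakov condition.

Reeve and Kabán (2019a) proved that R$k$NN is nearly rate-optimal with estimated proportions. For $L$-Lipschitz conditional probabilities in $d$ dimensions, the bounds of both papers are vacuous until the sample size is at least of order $L^d$. High-dimensional samples are rarely that large. Below this size, a typical instance may have no informative neighbor. The noise proportions are still needed there, since they are the input to the noise corrections for simple classifiers (Natarajan et al., 2013).

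This work shows that the few instances that do have close neighbors carry enough information, and determines how much. The contributions are as follows.

- We find the exchange rate between neighbors and repeated labels. With $M=(L\sqrt d)^d$, a sample of $M^\gamma$ singly labeled examples is worth $\lfloor1/(1-\gamma)\rfloor$ labels per instance (Theorem 1).
- Under the anchor assumption we obtain the limiting minimax error in closed form, and the finite-sample rate for every $n\le M$ (Theorems 2 and 3). Methods that locate anchor points cannot attain this error, and some control of the marginal is necessary (Theorem 4).
- We give an explicit estimator (Theorem 5). It yields the optimal order of excess risk under unknown noise and the Tsybakov condition (Theorem 6). It also removes the known noise proportions from the constant-$k$ guarantee of R$k$NN (Theorem 7).

**Related Work**

Noise proportions are identifiable when some instances, called anchors, have certain true labels (Menon et al., 2015; Blanchard et al., 2016; Liu and Tao, 2016). Scott (2015) obtains a parametric rate when the anchor sets belong to a known VC class. Reeve and Kabán (2019a,b) obtain nonparametric rates from the extremes of a regression estimate. De Juan et al. (2026) select a nearly pure set by selective classification, and their bound contains the impurity of that set. All these methods locate the anchors. We assume nothing about the shape of the anchor set, and our estimator does not locate it.

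Zhu, Song and Liu (2021) treat the labels of three neighbors as repeated labels, assuming that neighbors share their true class. Liu, Cheng and Zhang (2023) study identifiability from repeated labels, and Gao et al. (2021) estimate noise from first- and second-order statistics. The use of neighbors as repeated labels comes from this line of work. We allow neighbors to have different true labels, and prove lower bounds for all estimators.

Our techniques come from sublinear statistics. Collision counts, the sample size $M^{1-1/k}$ and moment-matching lower bounds appear in Bar-Yossef et al. (2001), Raskhodnikova et al. (2009), Valiant (2011) and Acharya et al. (2017). Kong and Valiant (2018) estimate the accuracy of a linear predictor from too few examples to learn it. Chebyshev polynomials are used for support size by Wu and Yang (2019). Carpentier et al. (2021) estimate the smallest of many Gaussian means by inverting Chebyshev tests, and Algorithm 1 follows that idea. Lemma 3 belongs to the classical theory of moments (Karlin and Studden, 1966).

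Section 2 fixes notation, Section 3 gives the minimax results, and Section 4 develops the estimator and its use in classification. Section 5 contains the proofs, and Section 6 concludes.

## 2. Preliminaries

Let $\mathcal X=[0,1]^d$ carry the Euclidean norm, and let there be $K$ classes. A *problem* consists of a marginal $\mu$ on $\mathcal X$, a conditional law $\eta(x)$ of the true label, and a noise matrix $T_{ij}=\Pr[\hat y=i\mid y=j]$. The corrupted conditional law is $\hat\eta(x)=T\eta(x)$. We observe $n$ independent pairs $(x_i,\hat y_i)$. Throughout, $\eta$ is $L$-Lipschitz in total variation distance, with $L\ge1$. The same then holds for $\hat\eta$.

For $K=2$ we use labels $\{0,1\}$ and identify a law with the probability of label $1$. Then
$$\hat\eta(x)=\tau_-+(1-\tau_+-\tau_-)\eta(x),$$
where $\tau_-=\Pr[\hat y=1\mid y=0]$, $\tau_+=\Pr[\hat y=0\mid y=1]$ and $\tau_++\tau_-<1$. For $m\in(0,1)$, let $\mathcal A(m)$ be the class of binary problems with $\mu(\eta=0)\ge m$. We state results for $\tau_-$. Exchanging the labels gives those for $\tau_+$.

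The *minimax error* over a class is the smallest worst-case expected absolute error of an estimator. We say that *the marginal is given* if the estimator may depend on $\mu$.

Set $M=(L\sqrt d)^d$. A sequence of triples $(d,L,n)$ has *exponent* $\gamma\in(0,1)$ if
$$L\sqrt d\to\infty\qquad\text{and}\qquad \log n/\log M\to\gamma .$$
This includes $d\to\infty$ with $L$ fixed, and $L\to\infty$ with $d$ fixed. We exclude the values of $\gamma$ for which $1/(1-\gamma)$ is an integer, and write $k(\gamma)=\lfloor1/(1-\gamma)\rfloor$. For $k=k(\gamma)$,
$$\frac{k-1}{k}<\gamma<\frac{k}{k+1}. \tag{1}$$

For $s\in(0,1)$, divide $\mathcal X$ into $J=\lceil L\sqrt d/s\rceil^d$ congruent cubes, called *cells*. Both $\eta$ and $\hat\eta$ vary by at most $s$ on each cell $Q$. For $\Lambda\ge1$, call weights $q_Q\ge0$ *$\Lambda$-admissible* if
$$\mu(Q)\le\Lambda q_Q\ \text{ for all }Q,\qquad \sum_{Q:\,\mu(Q)>0}q_Q\le1 .$$
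There are three basic examples.

- If the marginal is given, take $q_Q=\mu(Q)$ and $\Lambda=1$.
- If the marginal is unknown but has density at most $\Lambda$, take $q_Q=1/J$.
- If $16J\log J$ independent unlabeled instances are available, let $q_Q$ be the average of $1/J$ and the empirical mass of $Q$. By Chernoff's bound, these weights are $4$-admissible with probability at least $1-1/J$, for every marginal.

## 3. Theoretical Analysis

A *model* is a nonempty compact set $\mathcal M$ of pairs $(P,T)$, where $P$ is a possible distribution of $\eta(x)$ and carries the weak topology. A problem with noise matrix $T$ *fits* the model if the distribution of $\eta(x)$ is within Wasserstein distance $1/\log M$ of some $P$ with $(P,T)\in\mathcal M$. The vanishing tolerance allows discrete marginals to fit continuous $P$.

Suppose that one instance were labeled $k$ times, each time with a fresh true label and fresh noise. The joint law of these labels would be
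$$\Phi_k(P,T)=\int (Tu)^{\otimes k}\,dP(u).$$
Fix an entry $T_{ij}$. The smallest worst-case error for someone who knows $\Phi_k$ exactly is
$$\omega_k=\tfrac12\max\big\{|T_{ij}-T'_{ij}|:\ (P,T),(P',T')\in\mathcal M,\ \Phi_k(P,T)=\Phi_k(P',T')\big\}.$$

**Theorem 1.** *Fix $K$ and a model $\mathcal M$, and let the marginal be given. Along any sequence with exponent $\gamma$, the minimax error for $T_{ij}$ over the problems that fit $\mathcal M$ converges to $\omega_{k(\gamma)}$.*

The proof is in Section 5.1. In particular, the noise can be estimated consistently at exponent $\gamma$ if and only if it is identifiable from $k(\gamma)$ repeated labels. Any model identifiable from three labels, as in Zhu et al. (2021), admits consistent estimation for $\gamma>2/3$.

Unrestricted classification is impossible throughout this range. Place independent fair true labels on $M^{1-o(1)}$ separated points of equal mass. The Bayes error is zero, but a test point is unseen with probability tending to one, so every learner has error tending to $1/2$ (cf. Shalev-Shwartz and Ben-David, 2014, Chapter 19).

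Under the anchor assumption the limit can be computed. Define
$$\delta_k(m)=\tanh^2\!\Big(\frac1k\operatorname{arcosh}\frac1{\sqrt m}\Big).$$
Concavity of $\tanh$ and the bound $\operatorname{arcosh}x\le\log 2x$ give
$$\frac{1-m}{k^2}\le\delta_k(m)\le\frac{\log^2(4/m)}{4k^2}. \tag{2}$$

**Theorem 2.** *Fix $m\in(0,1)$.*

*(a) Let the marginal be given. Along any sequence with exponent $\gamma$, the minimax error for $\tau_-$ over $\mathcal A(m)$ converges to $\delta_{k(\gamma)}(m)/2$.*

*(b) Fix $d$ and let the marginal be uniform. Fix $k\ge2$ and $\epsilon$ with $\delta_k(m)<2\epsilon<\delta_{k-1}(m)$. As $L\to\infty$, the smallest sample size with minimax error at most $\epsilon$ is $\Theta(L^{d(1-1/k)})$.*

The proof is in Section 5.2. For $m=1/2$ the limits are as follows.

| $\gamma$ | $(0,\frac12)$ | $(\frac12,\frac23)$ | $(\frac23,\frac34)$ | $(\frac34,\frac45)$ | $(\frac45,\frac56)$ |
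|---|---|---|---|---|---|
| minimax error | 0.250 | 0.086 | 0.041 | 0.024 | 0.015 |

By (2), accuracy $\epsilon$ is reached at exponent $1-\Theta(\sqrt\epsilon)$. The upper bound extends to several classes.

**Corollary 1.** *Fix $c\in(0,1]$. Suppose that for every $(P,T)\in\mathcal M$, each vertex of the simplex has $P$-mass at least $m$, and $T_{jj}\ge T_{jl}+c$ for all $l\ne j$. Then $\omega_k\le\delta_k(m)/c$ for every entry.*

We next give the finite-sample rate, for an unknown marginal.

**Theorem 3.** *Fix $d$, $m\in(0,1)$ and $\Lambda\ge1$. Consider the problems in $\mathcal A(m)$ whose unknown marginal has density at most $\Lambda$. For all sufficiently large $L$ and all $1\le n\le M$, the minimax error for $\tau_-$ is*
$$\Theta\left(\Big(\frac{\log(M/n)+\log\log M}{\log M}\Big)^2\right),$$
*with constants depending only on $d$, $m$ and $\Lambda$.*

The proof is in Section 5.3. The last result of this section records two things that cannot be done.

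**Theorem 4.** *Fix $m\in(0,1)$ and a sequence with exponent $\gamma$, and let $k=k(\gamma)$.*

*(a) Every rule that selects a point $\tilde x\in\mathcal X$, even knowing the marginal and the noise, satisfies*
$$\liminf\ \sup_{\mathcal A(m)}E[\hat\eta(\tilde x)-\tau_-]\ge\frac{1-m}{e(k+1)}.$$

*(b) If the marginal is unknown and unrestricted, the minimax error for $\tau_-$ over $\mathcal A(m)$ converges to $(1-m)/2$. This is the error attained by ignoring the instances.*

The proof is in Section 5.4. Part (a) allows randomized rules, so it also applies to the average of $\hat\eta$ over a selected set. A method that reads the noise off selected anchors therefore has worst-case bias $\Omega(1/k)$, even if it evaluates $\hat\eta$ there exactly. The optimal error is $\Theta(1/k^2)$. Part (b) shows that the conditions on the marginal in Theorems 2 and 3 cannot simply be dropped.

## 4. The Chebyshev Nearest Neighbor Approach

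The idea is to test whether $\hat\eta\ge t$ everywhere, using a polynomial that is bounded on $[t,1]$ and grows quickly to the left of $t$. Let
$$z_i=\sin^2\frac{(2i-1)\pi}{2k},\qquad C_k(z)=\prod_{i=1}^k\Big(1-\frac z{z_i}\Big).$$
This polynomial lies in $[0,1]$ on $[0,1]$, and already exceeds $1/m$ at distance $O(1/k^2)$ to the left of zero. Each of its $k$ factors is estimated from a separate part of the sample, using the examples in a common cell.

---

**Algorithm 1.** Chebyshev Nearest Neighbor (ChebNN)

**Input:** a corrupted sample, a degree $k\le n$, a resolution $s<1$ with $1/s$ an integer, and $\Lambda$-admissible weights.

1. Discard the cells with $q_Q<s/J$.
2. Form $k$ disjoint folds of $n'=\lfloor n/k\rfloor$ examples.
3. For $t\in\{0,s,\ldots,1-s\}$, compute
$$u_{i,Q}=\frac{\sum_{(x,\hat y)\in\text{fold }i,\ x\in Q}(\hat y-t)}{n'\Lambda q_Q(1-t)},\qquad F(t)=1+\sum_Qq_Q\Big[\prod_{i=1}^k\Big(1-\frac{u_{i,Q}}{z_i}\Big)-1\Big].$$

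**Output:** the smallest $t$ with $F(t)>1+s$, denoted by $\tilde\tau_-$, or $\tilde\tau_-=1$ if there is none.

---

Empty cells contribute nothing. Once the examples are grouped by cell, the algorithm uses $O(nk/s)$ arithmetic operations. Put
$$\sigma^2=\frac k{n'}\Big(1+\frac J{sn'}\Big)^{k-1}. \tag{3}$$

**Theorem 5.** *Suppose that $\mu(\eta\le\zeta)\ge m>\Lambda s$ for some $\zeta\ge0$, and set $m_s=(m-\Lambda s)/(1+2s)$. With probability at least $1-s^{-3}(2k^2/s)^{2k}\sigma^2$,*
$$\tau_-\le\tilde\tau_-\le\tau_-+\zeta+2s+\Delta,$$
*where $\Delta=\Lambda/(m_sk^2)$. If $\Lambda=1$, one may take $\Delta=\delta_k(m_s)$.*

The proof is in Section 5.5. Together with Theorem 4(b) and the third example of admissible weights, this shows that unlabeled data reduce the required number of noisy labels by a power of $M$.

We now turn to classification. The Bayes classifier is $I[\hat\eta\ge\theta]$ with $\theta=(1+\tau_--\tau_+)/2$. Run Algorithm 1 for both labels and set $\tilde\theta=(1+\tilde\tau_--\tilde\tau_+)/2$. Given a hypothesis class $\mathcal H$, output
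$$\tilde h\in\arg\min_{h\in\mathcal H}\sum_{i=1}^nh(x_i)(\tilde\theta-\hat y_i).$$
Write $R(h)$ for the error on true labels and $R^*$ for the Bayes error.

**Theorem 6.** *Fix $\alpha\ge0$, $C_0\ge4^\alpha$, $m\in(0,1/8]$ and $\kappa\in(0,3/4]$. Take a sequence with exponent $\gamma$, and let $k=k(\gamma)$. Let $\mathcal H$ contain the halfspaces and have VC dimension $V=o(n)$. Consider the binary problems, with given marginal, such that*

- *$\mu(\eta=0)\ge m$, $\mu(\eta=1)\ge m$ and $1-\tau_+-\tau_-\ge\kappa$;*
- *$\mathcal H$ contains a classifier with error $R^*$;*
- *$\mu(|\eta-1/2|\le t)\le C_0t^\alpha$ for all $t>0$.*

*The minimax value $\mathcal E_n$ of the expected excess risk satisfies*
$$\frac14\Big(\frac1{32k^2}\Big)^{1+\alpha}\le\liminf\mathcal E_n\le\limsup\mathcal E_n\le2C_0\Big(\frac{\delta_k(m)}{\kappa}\Big)^{1+\alpha}.$$
*The classifier $\tilde h$ achieves the upper bound as $s\to0$.*

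The proof is in Section 5.6. With known noise, $O(d/\epsilon^2)$ examples give excess risk $\epsilon$ for halfspaces. With unknown noise, the number required is $M^{\gamma(\epsilon)}$ with $1-\gamma(\epsilon)=\Theta(\epsilon^{1/(2+2\alpha)})$.

The same polynomial also helps R$k$NN on large samples. If $\tau_\pm>0$ and its noise parameter $k'$ is constant, unanimous neighborhoods of both labels eventually occur. Both original estimates then tend to zero, and R$k$NN reverts to ordinary nearest neighbor. Instead, let $\pi_1(x_i),\ldots,\pi_{k'}(x_i)$ index the nearest neighbors of $x_i$, with ties broken in cyclic index order starting from $i$. Use the output rule of Algorithm 1 with
$$F(t)=\frac1n\sum_{i=1}^n\prod_{j=1}^{k'}\Big(1-\frac{\hat y_{\pi_j(x_i)}-t}{(1-t)z_j}\Big), \tag{4}$$
where the $z_j$ are the roots of $C_{k'}$. Predict $1$ when the mean of the $k$ nearest labels is at least $\tilde\theta$.

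**Theorem 7.** *Fix a binary problem with any unknown marginal, and suppose that $\mu(\eta=0)\ge m$ and $\mu(\eta=1)\ge m$. Fix $k$, $k'$ and $s<m$, and put $m_s=(m-s)/(1+2s)$. The resulting classifier $h_n$ satisfies*
$$\limsup_{n\to\infty}E[R(h_n)]\le R^*+\frac{1/\sqrt k+\delta_{k'}(m_s)+2s}{1-\tau_+-\tau_-}.$$

The proof is in Section 5.7. Taking $k'$ of order $k^{1/4}$ and $s$ of order $k^{-1/2}$ recovers the guarantee $R^*+O(1/\sqrt k)$ of Gao et al. (2016, Theorem 4), without knowledge of the noise.

## 5. Proofs

### 5.1 Proof of Theorem 1

Let $k=k(\gamma)$.

*Upper bound.* Fix $s$ and take $q_Q=\mu(Q)$. Estimate the entry $(y_1,\ldots,y_k)$ of $\Phi_k$ by the statistic of Lemma 1 below, with $g_i=I[\,\cdot=y_i]$. Its mean is $\sum_Q\mu(Q)\prod_i\Pr[\hat y=y_i\mid Q]$, summed over the retained cells.

The discarded cells have total mass at most $s$, and $\hat\eta$ varies by at most $s$ on a cell. So the bias relative to $\Phi_k(P,T)$ is at most $(k+1)s+k/\log M$, where $(P,T)$ is a pair that the problem fits. Since $J=M^{1+o(1)}$, we have
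$$\sigma^2=M^{(k-1)(1-\gamma)-\gamma+o(1)}\to0$$
by (1). Hence all $K^k$ entries are estimated within $(k+2)s$, with probability tending to one uniformly.

Consider the pairs in $\mathcal M$ whose $\Phi_k$ is entrywise within $(k+2)s$ of the estimate. Output the midpoint of the range of their entries $T_{ij}$, or zero if there are no such pairs. On the event above, the error is at most
$$\tfrac12\max\big\{|T_{ij}-T'_{ij}|:\ \|\Phi_k(P,T)-\Phi_k(P',T')\|_\infty\le2(k+2)s\big\},$$
where the maximum is over pairs in $\mathcal M$. By compactness and continuity, this tends to $\omega_k$ as $s\to0$.

*Lower bound.* Choose a maximal $2/L$-separated subset of $\mathcal X$, and call its $N$ points *sites*. Balls of radius $2/L$ around them cover $\mathcal X$, and the unit ball has volume at most $(2\pi e/d)^{d/2}$. Therefore
$$N\ge(L\sqrt d/9)^d=M^{1-o(1)}.$$
The *packing layout* consists of the uniform marginal on the sites and the open balls of radius $1/L$ around them.

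Apply Lemma 2 to this layout and two pairs that attain $\omega_k$. Here $\psi=1$ almost surely. In each construction, the distribution of $\eta(x)$ is the empirical law of $N$ independent draws from $P$, or from $P'$. Dividing the simplex into small cubes shows that its expected Wasserstein distance from that law is $O(N^{-1/(K+2)})$. So both random problems fit the model with probability tending to one. By (1), $\beta\to0$, and Lemma 2 gives the lower bound $\omega_k-o(1)$. ∎

**Lemma 1.** *Take $\Lambda$-admissible weights, retain the cells with $q_Q\ge s/J$, and form $k$ disjoint folds of size $n'$. For $j\le k$ and functions $g_1,\ldots,g_j$ from labels to $[-1,1]$, let*
$$A=\sum_Qq_Q\prod_{i=1}^jG_{i,Q},\qquad G_{i,Q}=\frac{1}{n'\Lambda q_Q}\sum_{(x,\hat y)\in\text{fold }i,\ x\in Q}g_i(\hat y).$$
*Then $\operatorname{Var}A\le\sigma^2$, with $\sigma^2$ as in (3).*

*Proof.* Only cells of positive mass matter. Put $a_{i,Q}=EG_{i,Q}$, so that $|a_{i,Q}|\le1$. Expanding the sums gives
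$$E[G_{i,Q}G_{i,Q'}]=(1-1/n')\,a_{i,Q}a_{i,Q'}+I[Q=Q']\,v_{i,Q},\qquad 0\le v_{i,Q}\le\frac1{n'q_Q}.$$
Multiply over the independent folds and sum over $Q,Q'$ with weights $q_Qq_{Q'}$. The terms that contain no $v_{i,Q}$ add up to $(1-1/n')^j(EA)^2\le(EA)^2$. Hence
$$\operatorname{Var}A\le\sum_Qq_Q^2\Big[\Big(1+\frac1{n'q_Q}\Big)^j-1\Big]\le\frac j{n'}\Big(1+\frac J{sn'}\Big)^{j-1}\sum_Qq_Q\le\sigma^2,$$
using $(1+x)^j-1\le jx(1+x)^{j-1}$. ∎

**Lemma 2.** *Let $B_1,\ldots,B_N\subset\mathbb R^d$ be disjoint open sets with $\mu(B_r)=1/N$. Put $\psi(x)=\min\{1,L\operatorname{dist}(x,B_r^c)\}$ on $B_r$. Given a pair $(P,T)$ and a base point $b$ of the simplex, draw $U_1,\ldots,U_N$ independently from $P$ and set*
$$\eta=(1-\psi)b+\psi U_r\ \text{ on }B_r,\qquad \eta=b\ \text{ elsewhere}.$$
*Then $\eta$ is $L$-Lipschitz.*

*Make the same construction with $(P',T')$ and $b'$. Assume that $\Phi_k(P,T)=\Phi_k(P',T')$, and that either $Tb=T'b'$ or $\psi=1$ almost surely. Then the two laws of the sample are within total variation distance*
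$$\beta=N\Big(\frac{en}{(k+1)N}\Big)^{k+1}.$$
*If each random problem belongs to a given class with probability at least $1-\xi$, the minimax error for $T_{ij}$ over that class is at least $\frac12(1-\beta)|T_{ij}-T'_{ij}|-\xi$.*

*Proof.* Put $\psi=0$ outside the sets. Within one set, $\psi$ is $L$-Lipschitz. If no set contains both $x$ and $x'$, disjointness gives $\psi(x)+\psi(x')\le L\|x-x'\|$. The simplex has diameter one, so $\eta$ is $L$-Lipschitz.

The instances have the same law in both constructions. Some $B_r$ contains more than $k$ of them with probability at most $N\binom n{k+1}N^{-k-1}\le\beta$. Condition on instances for which this does not happen. Labels in different sets are independent. The probability of any label pattern in $B_r$ is the expectation of a polynomial of degree at most $k$ in $TU_r$. The polynomial is the same in both constructions, and its expectation is determined by $\Phi_k$. So the conditional laws agree.

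Finally, clip any estimator $\tilde T$ to $[0,1]$. Integrate $|\tilde T-T_{ij}|+|\tilde T-T'_{ij}|\ge|T_{ij}-T'_{ij}|$ over the common part of the two laws, which has mass at least $1-\beta$. Problems outside the class contribute at most $\xi$ to the average of the two risks. ∎

### 5.2 Proof of Theorem 2 and Corollary 1

*Upper bounds.* Apply Theorem 5 with $\Lambda=1$, $\zeta=0$ and fixed $s$. The estimator $\tilde\tau_--s-\delta_k(m_s)/2$, clipped to $[0,1]$, has expected error at most
$$\delta_k(m_s)/2+s+O(\sigma^2).$$
In part (a), $\sigma^2\to0$ as in Section 5.1, and we then let $s\to0$. In part (b), choose $s$ with $\delta_k(m_s)/2+s<\epsilon$. Then $J=O(L^d)$, so $\sigma^2$ is as small as required when $n$ is a large constant times $L^{d(1-1/k)}$.

*Lower bounds.* Fix $m_1\in(m,1)$. Take $\nu_0,\nu_1$ from Lemma 3(c) with mass $m_1$, and write $\delta=\delta_k(m_1)$. In Lemma 2 use $\tau_+=0$ and base point $\eta=1$ for both constructions.

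- In the first, $\tau_-=0$ and $U_r\sim\nu_0$.
- In the second, $\tau_-=\delta$ and $U_r=(v-\delta)/(1-\delta)$ with $v\sim\nu_1$.

The corrupted values have laws $\nu_0$ and $\nu_1$, so the two tensors $\Phi_k$ agree. The corrupted base value is $1$ in both constructions, and in both $\Pr[U_r=0]\ge m_1$.

For part (a), use the packing layout. Both problems lie in $\mathcal A(m)$ with probability tending to one, and $\beta\to0$. Lemma 2 gives $\delta_k(m_1)/2-o(1)$. Let $m_1$ decrease to $m$.

For part (b), use the *cubic layout*: the uniform marginal, and the $N=\lfloor cL\rfloor^d$ open cubes of a regular grid. The set $\{\psi=1\}$ occupies at least a fraction $(1-2c)^d$ of each cube. Choose $c\in(0,1/2)$ with $m_1(1-2c)^d>m$, so that both problems again lie in $\mathcal A(m)$ with probability tending to one. Use degree $k-1$, with $m_1$ so close to $m$ that $\delta_{k-1}(m_1)>2\epsilon$. Now $\beta=O(n^k/L^{d(k-1)})$. The minimax error therefore exceeds $\epsilon$ when $n$ is at most a small constant times $L^{d(1-1/k)}$.

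*Corollary 1.* For $i\ne j$ and $a\in\{0,c\}$, consider $1-(Tu)_j-a(Tu)_i\in[0,1]$ with $u\sim P$. For $l\ne j$ we have $T_{jl}+aT_{il}\le T_{jj}$. So this variable has minimum $1-T_{jj}-aT_{ij}$, attained with probability at least $m$. Its first $k$ moments are determined by $\Phi_k$.

By Lemma 3(b), two pairs with the same $\Phi_k$ have values of $T_{jj}+aT_{ij}$ within $\delta_k(m)$ of each other. Thus their diagonal entries differ by at most $\delta_k(m)$, and their other entries by at most $2\delta_k(m)/c$. ∎

**Lemma 3.** *Let $k\ge1$, $m\in(0,1)$ and $\delta=\delta_k(m)$.*

*(a) We have $z_i\ge1/k^2$, and $0\le C_k\le1$ on $[0,1]$. For $x\ge0$, the function $C_k(-x)$ is strictly increasing and at least $1+k^2x$. Moreover, $C_k(-\delta/(1-\delta))=1/m$.*

*(b) Suppose that two laws on $[0,1]$ have the same first $k$ moments, and each has mass at least $m$ at the minimum of its support. Then the minima differ by at most $\delta$.*

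*(c) There are laws $\nu_0$ on $[0,1]$ and $\nu_1$ on $[\delta,1]$ with the same first $k$ moments, such that $\nu_0(\{0\})=m$ and $\nu_1(\{\delta\})\ge m$.*

*Proof.* (a) The function $\cos^2kw=(1+\cos2kw)/2$ is a polynomial of degree $k$ in $\sin^2w$. It equals one at zero, and its roots, with multiplicity, are the $z_i$. Hence
$$C_k(\sin^2w)=\cos^2kw,\qquad C_k(-\sinh^2w)=\cosh^2kw.$$
Expanding at $w=0$ gives $\sum_i1/z_i=k^2$, and $\sin(\pi/2k)\ge1/k$ gives $z_i\ge1/k^2$. If $\delta=\tanh^2w$, then $\delta/(1-\delta)=\sinh^2w$ and $\cosh^2kw=1/m$. The claims follow from these identities and the product formula for $C_k$.

(b) Let the minima be $a<b$. Equality of the means forces $b<1$. The polynomial $C_k((v-b)/(1-b))$ is nonnegative on $[0,1]$, and has mean at most one under the law with minimum $b$. Under the other law its mean is at least
$$mC_k\Big(-\frac{b-a}{1-b}\Big)\ge mC_k\Big(-\frac{b-a}{1-(b-a)}\Big).$$
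This exceeds one if $b-a>\delta$, contradicting equality of the moments.

(c) Let $v_j=\delta+(1-\delta)\sin^2(j\pi/2k)$ for $0\le j\le k$. Lagrange interpolation gives, for every polynomial $p$ of degree at most $k$,
$$p(0)=\sum_{j=0}^k\lambda_jp(v_j),\qquad\lambda_j=\prod_{i\ne j}\frac{v_i}{v_i-v_j}. \tag{5}$$
The sign of $\lambda_j$ is $(-1)^j$, and $\lambda_0\ge1$. The polynomial $p(v)=C_k((v-\delta)/(1-\delta))$ is one at the even nodes and zero at the odd nodes. So $\sum_{j\text{ even}}\lambda_j=1/m$. Taking $p=1$ then gives $\sum_{j\text{ odd}}|\lambda_j|=1/m-1$. Writing $\langle v\rangle$ for a point mass, set
$$\nu_0=m\langle0\rangle+m\sum_{j\text{ odd}}|\lambda_j|\langle v_j\rangle,\qquad \nu_1=m\sum_{j\text{ even}}\lambda_j\langle v_j\rangle .$$
These are probability laws, and (5) says that their first $k$ moments agree. ∎

### 5.3 Proof of Theorem 3

Put $\ell=\log(M/n)+\log\log M$ and $r=\ell/\log M$. For large $L$ we have $\ell\ge1$ and $1/\log M\le r\le2$.

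*Upper bound.* Let $k=\lfloor c/r\rfloor$, with a small constant $c\in(0,1)$ chosen below, and let $s=1/k^2$. Fix $k_0\ge2$ such that $m_s\ge m/2$ whenever $k\ge k_0$. If $k<k_0$, then $r>c/k_0$, and any estimate in $[0,1]$ has error $O(r^2)$.

Otherwise, $\ell\le c\log M$, so $n\ge M^{1-c}$. Run Algorithm 1 with $q_Q=1/J$. We have $J\le(2k^2)^dM$ and $n'\ge n/2k$. Each of $2$, $k$ and $M/n$ is at most $e^\ell$. The failure probability in Theorem 5 is therefore at most
$$k^6(2k^4)^{2k}\,\frac{2k^2}n\Big(1+\frac{2k^3(2k^2)^dM}{n}\Big)^{k}\le\frac{e^{Ck\ell}}{n}\le M^{(C+1)c-1},$$
where $C$ depends only on $d$. Choose $c=1/(2C+2)$. The expected error is at most $(2+2\Lambda/m)/k^2+M^{-1/2}=O(r^2)$.

*Lower bound.* Use the cubic layout and the two constructions of Section 5.2, with a fixed $m_1>m$. Then $c_1M\le N\le M$ for a constant $c_1>0$. Take degree $k=\lceil C'/r\rceil$ with $C'=\max\{4,e/c_1\}$. We obtain
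$$\frac{(k+1)N}{en}\ge\frac{C'c_1e^\ell}{e\ell}\ge e^{\ell/2},\qquad\text{so}\qquad\beta\le Me^{-k\ell/2}\le\frac1M .$$
By Hoeffding's inequality, each problem lies in $\mathcal A(m)$ except with probability $e^{-\Omega(N)}$, uniformly in $k$. Lemma 2 and (2) give minimax error at least
$$\frac{(1-1/M)(1-m_1)}{2k^2}-e^{-\Omega(M)}=\Omega(r^2).\qquad∎$$

### 5.4 Proof of Theorem 4

(a) Use the packing layout, base point $\eta=1$ and $\tau_\pm=0$. Let $U_r=0$ with probability $m_1>m$, and $U_r=1/(k+1)$ otherwise. With probability tending to one, the problem lies in $\mathcal A(m)$ and no site is sampled more than $k$ times.

Given such a sample, the posterior probability of $U_r\ne0$ is one if a label $1$ was seen at site $r$. Otherwise it is at least
$$(1-m_1)\Big(1-\frac1{k+1}\Big)^k\ge\frac{1-m_1}e.$$
Since $\eta\ge U_r$ on $B_r$ and $\eta=1$ elsewhere, the posterior mean of $\eta$ is at least $(1-m_1)/(e(k+1))$ at every point. Let $m_1$ decrease to $m$.

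(b) The mean corrupted label lies in $[\tau_-,\tau_-+1-m]$. Subtracting $(1-m)/2$ from the sample mean gives the upper bound.

The lower bound adapts the support-size construction of Raskhodnikova et al. (2009). Apply (5) to the nodes $v_j=B^j$, $0\le j\le k$. As $B\to\infty$,
$$\lambda_j=(-1)^jB^{-j(j+1)/2}(1+o(1)).$$
Normalize the measures $\langle0\rangle+\sum_{j\text{ odd}}|\lambda_j|\langle v_j\rangle$ and $\sum_{j\text{ even}}\lambda_j\langle v_j\rangle$ to obtain laws $\rho_0$ and $\rho_1$. They have the same first $k$ moments, and $\rho_1$ is supported on $[1,B^k]$. As $B\to\infty$, the masses $\rho_0(\{0\})$ and $\rho_1(\{1\})$ and the common mean all tend to one.

Fix $a\in(m,1)$. On the $N$ sites of the packing, draw $A_r$ independently from $\rho_0$, or from $\rho_1$. Define the corrupted distribution by giving weight $a$ to site $r$ with label $0$, and weight $(1-a)A_r$ to site $r$ with label $1$. Normalize by the total weight $W$. At site $r$,
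$$\hat\eta=\frac{(1-a)A_r}{a+(1-a)A_r}.$$
Take $\tau_+=0$, with $\tau_-=0$ under $\rho_0$ and $\tau_-=1-a$ under $\rho_1$. The corresponding true conditional probabilities lie in $[0,1]$, and extend to Lipschitz functions as in Lemma 2. The anchors are the sites with $A_r=0$ in the first case and $A_r=1$ in the second. For fixed large $B$, with probability tending to one, $W\ge2N/3$ and the anchors have mass at least $m$.

Give the estimator independent Poisson counts, with means $2n/N$ times the weights. With probability tending to one there are at least $n$ observations, and a random subsample of size $n$ is an ordinary sample. It therefore suffices to bound the error in this experiment.

Put $x=2n(1-a)/N$. Expand the probabilities $e^{-xA}(xA)^j/j!$ in powers of $A$. All terms of degree at most $k$ cancel between $\rho_0$ and $\rho_1$. So the total variation distance at one site is at most
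$$\sum_{j>k}\frac{(2xB^k)^j}{j!}=O(x^{k+1}).$$
By (1), $Nx^{k+1}\to0$. The last step of the proof of Lemma 2 gives error at least $(1-a)/2-o(1)$. Let $a$ decrease to $m$. ∎

### 5.5 Proof of Theorem 5

Let $\hat\eta_Q=E[\hat y\mid x\in Q]$. The folds are independent, so
$$EF(t)=1+\sum_Qq_Q\big(C_k(\bar u_Q)-1\big),\qquad\bar u_Q=\frac{\mu(Q)}{\Lambda q_Q}\cdot\frac{\hat\eta_Q-t}{1-t}\le1,$$
where the sum is over retained cells of positive mass.

Expand the product in $F(t)$. This writes $F(t)-1$ as a linear combination of the statistics of Lemma 1, with $g_i(\hat y)=\hat y-t$. The absolute values of the coefficients sum to at most
$$\prod_{i=1}^k\Big(1+\frac1{(1-t)z_i}\Big)\le(2k^2/s)^k.$$
So $F(t)$ has standard deviation at most $(2k^2/s)^k\sigma$. By Chebyshev's inequality and a union bound, $|F(t)-EF(t)|\le s$ at all $1/s$ grid points, with the stated probability. We work on this event.

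If $t\le\tau_-$, every $\bar u_Q$ lies in $[0,1]$. Then $EF(t)\le1$, so $F(t)\le1+s$. This proves $\tilde\tau_-\ge\tau_-$.

Now let $t$ be the first multiple of $s$ exceeding $\tau_-+\zeta+s+\Delta$. It suffices to show that $\tilde\tau_-\le t$, and we may assume $t<1$. Let $\mathcal Q$ be the retained cells of positive mass that meet $\{\eta\le\zeta\}$. Discarded cells have total mass at most $\Lambda s$, so $\mathcal Q$ has mass at least $m-\Lambda s$. Each $Q\in\mathcal Q$ has $\hat\eta_Q\le\tau_-+\zeta+s$, and hence
$$-\bar u_Q>\frac{\mu(Q)}{\Lambda q_Q}\cdot\frac\Delta{1-\Delta}.$$
Since $C_k\ge0$ on $(-\infty,1]$ and $\sum_Qq_Q\le1$, we have $EF(t)\ge\sum_{Q\in\mathcal Q}q_QC_k(\bar u_Q)$.

For $\Delta=\Lambda/(m_sk^2)$, Lemma 3(a) gives
$$EF(t)>k^2(m-\Lambda s)\Delta/\Lambda=1+2s.$$
If $\Lambda=1$, admissibility forces $q_Q=\mu(Q)$ on cells of positive mass. For $\Delta=\delta_k(m_s)$, Lemma 3(a) then gives
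$$EF(t)>(m-s)/m_s=1+2s.$$
In both cases $F(t)>1+s$, so $\tilde\tau_-\le t$. ∎

### 5.6 Proof of Theorem 6

*Upper bound.* Define $W_t(h)=E[h(x)(t-\hat y)]$, and let $h^*\in\mathcal H$ have error $R^*$. Since $\theta-\hat\eta=(1-\tau_+-\tau_-)(1/2-\eta)$,
$$\mathcal E:=R(\tilde h)-R^*=\frac{2\,(W_\theta(\tilde h)-W_\theta(h^*))}{1-\tau_+-\tau_-}.$$
Let $Z$ be the largest deviation of the empirical $W_t(h)$ from its mean, over $h\in\mathcal H$ and $t\in[0,1]$. The largest deviation occurs at $t=0$ or $t=1$, so the VC uniform deviation bound gives $EZ=O(\sqrt{V/n})=o(1)$.

Put $D=\delta_k(m_s)+2s$. By Theorem 5, with probability tending to one, both $\tilde\tau_\pm-\tau_\pm$ lie in $[0,D]$, and so $|\tilde\theta-\theta|\le D/2$. On this event, the inequality $W_{\tilde\theta}(\tilde h)\le W_{\tilde\theta}(h^*)+2Z$ yields
$$\mathcal E\le\frac D\kappa\,\mu(\tilde h\ne h^*)+\frac{4Z}\kappa.$$
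The Tsybakov condition gives $\mu(\tilde h\ne h^*)\le C_0t^\alpha+\mathcal E/(2t)$ for every $t>0$. Taking $t=D/\kappa$ gives
$$\mathcal E\le2C_0(D/\kappa)^{1+\alpha}+8Z/\kappa.$$
Take expectations, pass to the limit, and let $s\to0$.

*Lower bound.* Order the sites of the packing by a linear functional that takes distinct values on them. Let $x_+$ be the last site and $x_0$ the one before it, and call the others ordinary. Put $\delta=\delta_k(1/2)\ge1/(2k^2)$. Give mass $1/4$ to $x_+$ and mass $w=(\delta/16)^\alpha/4$ to $x_0$. Divide the remaining mass, which is at least $1/2$, equally among the ordinary sites.

Take $\nu_0,\nu_1$ from Lemma 3(c) with mass $1/2$. In both constructions let $\tau_+=0$, $\hat\eta(x_+)=1$ and $\hat\eta(x_0)=1/2+\delta/16$. At the ordinary sites, draw the values $4\hat\eta$ independently, either from $\nu_0$ with $\tau_-=0$, or from $\nu_1$ with $\tau_-=\delta/4$. Extend $\eta$ as in Lemma 2.

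In both cases $\eta(x_+)=1$, and $\eta\le1/4$ at the ordinary sites. The quantity $\eta(x_0)-1/2$ has absolute value at least $\delta/16$, with opposite signs in the two cases. So a halfspace attains $R^*$. The Tsybakov condition holds for $t<1/4$ by the choice of $w$, and for $t\ge1/4$ because $C_0\ge4^\alpha$. With probability tending to one, $\mu(\eta=0)\ge1/8$.

The labels at $x_0$ and $x_+$ have the same law in both constructions. The proof of Lemma 2, applied to the ordinary sites, shows that the two laws of the sample are at distance $o(1)$. Averaged over the constructions, every learner therefore misses the Bayes label at $x_0$ with probability at least $1/2-o(1)$. Such a miss costs at least $w\delta/8$. Hence $\liminf\mathcal E_n\ge w\delta/16=\frac14(\delta/16)^{1+\alpha}$. ∎

### 5.7 Proof of Theorem 7

Each example belongs to $O(k')$ of the neighborhoods in (4), with a constant depending only on $d$. This is the cone argument of Stone (1977). Cover the space around $x_i$ by finitely many cones in which all angles are below $\pi/3$. Within one cone, consider the points distinct from $x_i$ whose neighborhoods contain $i$. The farthest of them is strictly closer to all the others than to $x_i$, so there are at most $k'$ of them. By the cyclic rule for ties, at most $k'$ examples located at $x_i$ itself have $i$ in their neighborhoods.

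The summands of (4) are bounded, and each shares labels with boundedly many others. So the variance of $F(t)$ given the instances is $O(1/n)$. For any fixed $\varepsilon>0$, divide $\mathcal X$ into cubes of diameter at most $\varepsilon$. All but boundedly many examples have their $k'$ neighbors within distance $\varepsilon$. The Lipschitz condition and the law of large numbers now give
$$F(t)\to E\,C_{k'}\Big(\frac{\hat\eta(x)-t}{1-t}\Big)\quad\text{in probability}.$$
By Lemma 3(a), this limit is at most one for $t\le\tau_-$, and exceeds $1+2s$ for $t>\tau_-+\delta_{k'}(m_s)$. The same holds for $\tau_+$ after exchanging the labels. Hence $|\tilde\theta-\theta|\le\delta_{k'}(m_s)/2+s$ with probability tending to one.

Let $V_k(x)$ be the mean of the $k$ labels nearest to a test point. Its conditional variance is at most $1/(4k)$, and the expected distance to the $k$th neighbor tends to zero. So $\limsup E|V_k(x)-\hat\eta(x)|\le1/(2\sqrt k)$. Wherever $h_n$ differs from the Bayes classifier,
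$$\frac{1-\tau_+-\tau_-}{2}\,|2\eta(x)-1|=|\hat\eta(x)-\theta|\le|V_k(x)-\hat\eta(x)|+|\tilde\theta-\theta|.$$
The excess risk is the integral of $|2\eta-1|$ over this set, and the theorem follows. ∎

## 6. Conclusion

Label noise can be estimated from samples that are too small to learn the conditional probability or to locate its anchors. Given the marginal, the limiting minimax error equals that of $\lfloor1/(1-\gamma)\rfloor$ repeated labels, and under the anchor assumption it has a closed form. A Chebyshev polynomial of neighboring labels attains it, and supplies the noise correction for classification under the Tsybakov condition. The results are theoretical, and the constants in Theorem 5 have not been tuned for practice. Two questions remain open: the exact risk at the critical exponents $1-1/k$, and the exact constant for an unknown marginal of bounded density.
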